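# A Short Proof of the Robust Characterizations of $k$-wise Independence over Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution $D$ over $\Sigma_1\times\cdots\times\Sigma_n$ is *$k$-wise independent* if every $k$ of its coordinates are mutually independent. Rubinfeld and Xie bounded the distance from $D$ to $k$-wise independence in terms of its Fourier coefficients of weight at most $k$, first for uniform marginals and then, with reweighted coefficients, for arbitrary marginals. We prove both theorems by adding one explicit non-negative function to $D$ and normalizing. For the uniform case we obtain their bound with its constant $1$. For the non-uniform case we replace their factor $O(n^{(k^2-k+2)/2}q^{k(k+1)})$ by $7(nq)^k$, where $q$ is the largest alphabet size. The main observation is that the non-uniform Fourier transform is inverted by the ordinary characters, centered one coordinate at a time. The only tool needed is the sum of a geometric series.

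## 1 Introduction

A distribution over a large product space cannot be learned from few samples, but its statistics on a few coordinates at a time can. To test a global property from such statistics one needs a *robust characterization*: a theorem saying that if the local statistics are nearly right, then the whole distribution is near one that has the property. This paper gives a short proof of the two robust characterizations of $k$-wise independence due to Rubinfeld and Xie [10].

**The $k$-wise Independent Distributions.** Let $\Sigma_i=\{0,\dots,q_i-1\}$, $\Omega=\Sigma_1\times\cdots\times\Sigma_n$ and $1\le k\le n$. Let $p_i$ be a distribution on $\Sigma_i$ giving every letter positive probability, and put $\mu=p_1\times\cdots\times p_n$. We write $\mathcal D_{\rm kwi}(\mu)$ for the set of distributions on $\Omega$ that agree with $\mu$ on every $k$ coordinates. These are the $k$-wise independent distributions with marginals $p_1,\dots,p_n$. The *uniform case* is $\mu=U$, the uniform distribution on $\Omega$. Statistical distance is denoted by $\Delta$.

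### 1.1 Our Results

Let $q=\max_i q_i$ and $\omega_i=e^{2\pi\sqrt{-1}/q_i}$. For $\boldsymbol a\in\Omega$, let $\operatorname{supp}(\boldsymbol a)=\{i:a_i\ne0\}$ and $\operatorname{wt}(\boldsymbol a)=|\operatorname{supp}(\boldsymbol a)|$. The *Fourier coefficients* and the *non-uniform Fourier coefficients* [10, Definition 5.1] of a distribution $D$ are

$$
\hat D(\boldsymbol a)=\mathop{\mathbf E}_{\boldsymbol Y\sim D}\ \prod_{i=1}^n\omega_i^{a_iY_i},
\qquad
\hat D^{\rm non}(\boldsymbol a)=\mathop{\mathbf E}_{\boldsymbol Y\sim D}\prod_{i\in\operatorname{supp}(\boldsymbol a)}\frac{\omega_i^{a_iY_i}}{q_i\,p_i(Y_i)}.
$$

The first statement we prove is Theorem 1.1 of [10], together with its extension to unequal alphabets (Theorem 4.19 there).

**Theorem 1.1 (Uniform case).** *For every distribution $D$ over $\Omega$,*

$$
\Delta(D,\mathcal D_{\rm kwi}(U))\le\sum_{0<\operatorname{wt}(\boldsymbol a)\le k}|\hat D(\boldsymbol a)|.
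$$

The second strengthens Theorem 1.2 of [10].

**Theorem 1.2 (Non-uniform case).** *For every distribution $D$ over $\Omega$,*

$$
\Delta(D,\mathcal D_{\rm kwi}(\mu))\le\sum_{0<\operatorname{wt}(\boldsymbol a)\le k}2^{\operatorname{wt}(\boldsymbol a)}|\hat D^{\rm non}(\boldsymbol a)|
\le 7(nq)^k\max_{0<\operatorname{wt}(\boldsymbol a)\le k}|\hat D^{\rm non}(\boldsymbol a)|.
$$

In [10] the $p_i$ are the marginals of $D$, also assumed positive, and the factor in front of the maximum is $O(n^{(k^2-k+2)/2}q^{k(k+1)})$. Theorem 1.2 has a smaller exponent of $q$ for every $k$. Its exponent of $n$ is the same for $k\le2$ and smaller for $k\ge3$. It also allows the $p_i$ to differ from the marginals of $D$.

Neither proof assumes the exact characterization of $k$-wise independence by vanishing coefficients. We obtain it along the way (Corollary 4.2).

### 1.2 Techniques

**Previous Techniques.** Three methods have been used for bounds of this kind.

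The first removes biases one at a time. It was introduced by Alon, Goldreich and Mansour [2], who mix $D$ with uniform distributions on parity classes of the Boolean cube. Rubinfeld and Xie [10] extend it to all alphabets. To show that the corrections do not interfere, they group vectors into families and apply Smith's theorems on linear congruences. For non-uniform marginals their corrections do interfere. They therefore work down from level $k$ to level $1$, and the errors compound. The exact characterization takes a separate determinant computation.

The second method, due to Alon et al. [1], deletes the low-degree part of $D$ and then repairs the negative values that result. Section 3 of [10] carries it out with orthogonal polynomials, losing a factor $O(q^{k/2})$. Derksen, Lee and Viola [5, Theorem 14] carry it out directly in the Fourier basis, over any finite group. Theirs is the simplest earlier argument for general alphabets that we know. It proves the exact characterization, checks that the truncated function is real, mixes that function with $U$, and bounds the distance by a sum of three errors. It treats only uniform marginals, and even for abelian groups its last step loses a constant factor against Theorem 1.1.

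The third method, due to O'Donnell and Zhao [9], mixes $D$ with a single distribution that cancels all the biases at once. That distribution is shown to exist by linear programming duality and hypercontractivity.

**Uniform Distributions.** We also correct everything at once, but we write the correction down. Let $g$ be the part of the density $D/U$ on levels $1$ through $k$, and let $w$ be the sum in Theorem 1.1. Characters have modulus $1$, so $(w-g)U$ is non-negative. Adding it to $D$ cancels $g$ and adds mass $w$, which proves the theorem.

This construction is close to the earlier ones. For $q=2$, the function $(w-g)U$ is a weighted sum of the parity distributions of [2]. After normalization, the result is the distribution that the second method produces with mixing weight $w/(1+w)$. The simplification is in the analysis. Since mass is only added, there is no signed intermediate distribution, and one pointwise inequality gives the distance with the constant $1$.

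**Non-uniform Distributions.** The argument above uses three properties of the characters: they invert the transform, they are bounded, and each is a product of mean-zero factors. It does not need them to be orthogonal to each other. Our main observation is that all three properties carry over to the non-uniform transform if we subtract from each factor $\omega_i^{-a_ix_i}$ its mean under $p_i$. A centered factor has modulus at most $2$, however skewed $p_i$ is, so the same proof gives Theorem 1.2.

Rubinfeld and Xie used the tensor structure of their transform to show that it is invertible [10, Section 5.2]. Lemma 4.1 gives the inverse explicitly, and it replaces both their determinant computation and their level-by-level correction. It also avoids the obstacle described in [10, Remark 3.7], because the transform and its inverse use different families of functions.

### 1.3 Other Related Research

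Grouping the terms of Lemma 4.1 by support gives the classical Hoeffding, or Efron–Stein, decomposition [7, 6] of $D/\mu$.

On the Boolean cube, O'Donnell and Zhao [9] bound the distance by $e^k$ times the $\ell_2$ norm of the low-degree coefficients, improving on [1]. This is stronger than Theorem 1.1 when many coefficients have comparable size, and weaker when one dominates.

Non-uniform closeness theorems also appear in recent work on refuting random constraint satisfaction problems. Chan, d'Orsi and Xu [4, Theorem 4.11] remove letters of small probability and then generalize the proof of [9], using the Efron–Stein decomposition. Their hypothesis is statistical closeness of the projections, and their conclusion allows the marginals to change. Arvanitakis, Chatziafratis, Luo and Makarychev [3, Theorem B.15] delete low frequencies and rescale the remaining ones. We do not claim to subsume these two results.

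### 1.4 Organization

Section 2 fixes notation and records two elementary facts. Section 3 proves Theorem 1.1. Section 4, which does not depend on Section 3, proves Theorem 1.2 and applies it to testing.

## 2 Preliminaries

Let $A=\{\boldsymbol a\in\Omega:0<\operatorname{wt}(\boldsymbol a)\le k\}$. For $S\subseteq[n]$, let $A_S$ be the set of non-zero vectors with support contained in $S$. Thus $A_S\subseteq A$ when $|S|=k$.

The *projection* to $S$ of a function $f$ on $\Omega$ is $f_S(\boldsymbol z)=\sum_{\boldsymbol x:\,\boldsymbol x_S=\boldsymbol z}f(\boldsymbol x)$. Projection is linear and preserves the total sum. The statistical distance between two distributions is

$$
\Delta(D,D')=\frac12\sum_{\boldsymbol x}|D(\boldsymbol x)-D'(\boldsymbol x)|=\sum_{\boldsymbol x}\max\{D(\boldsymbol x)-D'(\boldsymbol x),0\}.
$$

### 2.1 Mixing

The following is the usual mixing step, as in [2, 9, 10].

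**Fact 2.1.** *Let $w\ge0$, and let $R$ be a non-negative function on $\Omega$ such that $R_S=w\mu_S-(D_S-\mu_S)$ whenever $|S|=k$. Then $\Delta(D,\mathcal D_{\rm kwi}(\mu))\le w$.*

*Proof.* The function $D'=(D+R)/(1+w)$ is non-negative and has $D'_S=\mu_S$ whenever $|S|=k$. So it sums to $1$ and lies in $\mathcal D_{\rm kwi}(\mu)$. Pointwise $D-D'\le\frac{w}{1+w}D$, hence $\Delta(D,D')\le\frac w{1+w}\le w$. $\square$

### 2.2 Discrete Fourier Transform

Summing a geometric series gives, for $x,y\in\Sigma_i$,

$$
\mathbf 1[x=y]=\frac1{q_i}\sum_{a\in\Sigma_i}\omega_i^{ay}\,\omega_i^{-ax}. \tag{1}
$$

Write $\chi_{\boldsymbol a}(\boldsymbol x)=\prod_i\omega_i^{-a_ix_i}$. Multiplying (1) over $i\in S$ and averaging over $\boldsymbol y\sim D$ gives the inversion formula

$$
D_S(\boldsymbol x_S)=U_S(\boldsymbol x_S)\Big(1+\sum_{\boldsymbol a\in A_S}\hat D(\boldsymbol a)\chi_{\boldsymbol a}(\boldsymbol x)\Big). \tag{2}
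$$

## 3 Uniform $k$-wise Independence

*Proof of Theorem 1.1.* Put

$$
w=\sum_{\boldsymbol a\in A}|\hat D(\boldsymbol a)|,\qquad
R(\boldsymbol x)=U(\boldsymbol x)\Big(w-\operatorname{Re}\sum_{\boldsymbol a\in A}\hat D(\boldsymbol a)\chi_{\boldsymbol a}(\boldsymbol x)\Big).
$$

Since $|\chi_{\boldsymbol a}|=1$, we have $R\ge0$. Let $|S|=k$, and sum $R$ over the coordinates outside $S$. Every term with $\boldsymbol a\notin A_S$ vanishes, because $\sum_{x_i}\omega_i^{-a_ix_i}=0$ when $a_i\ne0$. By (2), what remains is $R_S=wU_S-(D_S-U_S)$. Now apply Fact 2.1. $\square$

## 4 Non-uniform $k$-wise Independence

### 4.1 Inverting the Non-uniform Fourier Transform

Define the *centered characters* by

$$
\psi_{i,a}(x)=\omega_i^{-ax}-\mathop{\mathbf E}_{Z\sim p_i}\omega_i^{-aZ},
\qquad
\psi_{\boldsymbol a}(\boldsymbol x)=\prod_{i\in\operatorname{supp}(\boldsymbol a)}\psi_{i,a_i}(x_i).
$$

Each $\psi_{i,a}$ has mean zero under $p_i$ and modulus at most $2$. The next lemma is the analogue of (2).

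**Lemma 4.1.** *For every distribution $D$ over $\Omega$, every $S\subseteq[n]$ and every $\boldsymbol x\in\Omega$,*

$$
D_S(\boldsymbol x_S)=\mu_S(\boldsymbol x_S)\Big(1+\sum_{\boldsymbol a\in A_S}\hat D^{\rm non}(\boldsymbol a)\psi_{\boldsymbol a}(\boldsymbol x)\Big).
$$

*Proof.* Fix $i$ and $y\in\Sigma_i$. By (1),

$$
\frac{\mathbf 1[x=y]}{p_i(x)}=\frac{\mathbf 1[x=y]}{p_i(y)}=\sum_{a\in\Sigma_i}\frac{\omega_i^{ay}}{q_ip_i(y)}\,\omega_i^{-ax}.
$$

Subtract from each side its mean over $x\sim p_i$. The mean of the left side is $1$, and on the right the term $a=0$ disappears. Hence

$$
\frac{\mathbf 1[x=y]}{p_i(x)}=1+\sum_{a\ne0}\frac{\omega_i^{ay}}{q_ip_i(y)}\,\psi_{i,a}(x).
$$

Multiplying these identities over $i\in S$ gives

$$
\frac{\mathbf 1[\boldsymbol x_S=\boldsymbol y_S]}{\mu_S(\boldsymbol x_S)}
=1+\sum_{\boldsymbol a\in A_S}\Bigg(\prod_{i\in\operatorname{supp}(\boldsymbol a)}\frac{\omega_i^{a_iy_i}}{q_ip_i(y_i)}\Bigg)\psi_{\boldsymbol a}(\boldsymbol x).
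$$

Averaging over $\boldsymbol y\sim D$ proves the lemma. $\square$

The exact characterization [10, Theorem 5.3] follows at once. It is not needed for Theorem 1.2.

**Corollary 4.2.** *$D\in\mathcal D_{\rm kwi}(\mu)$ if and only if $\hat D^{\rm non}(\boldsymbol a)=0$ for all $\boldsymbol a\in A$.*

*Proof.* If the coefficients vanish, Lemma 4.1 gives $D_S=\mu_S$ for $|S|=k$. Conversely, if $D\in\mathcal D_{\rm kwi}(\mu)$ and $\boldsymbol a\in A$, then $\hat D^{\rm non}(\boldsymbol a)=\prod_{i\in\operatorname{supp}(\boldsymbol a)}\big(q_i^{-1}\sum_y\omega_i^{a_iy}\big)=0$. $\square$

### 4.2 Zeroing-out All the Coefficients at Once

*Proof of Theorem 1.2.* Put

$$
w=\sum_{\boldsymbol a\in A}2^{\operatorname{wt}(\boldsymbol a)}|\hat D^{\rm non}(\boldsymbol a)|,\qquad
R(\boldsymbol x)=\mu(\boldsymbol x)\Big(w-\operatorname{Re}\sum_{\boldsymbol a\in A}\hat D^{\rm non}(\boldsymbol a)\psi_{\boldsymbol a}(\boldsymbol x)\Big).
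$$

Since $|\psi_{\boldsymbol a}|\le2^{\operatorname{wt}(\boldsymbol a)}$, we have $R\ge0$. Let $|S|=k$, and sum $R$ over the coordinates outside $S$. Every term with $\boldsymbol a\notin A_S$ vanishes, because it acquires a factor $\sum_{x_i}p_i(x_i)\psi_{i,a_i}(x_i)=0$ for some $i\in\operatorname{supp}(\boldsymbol a)\setminus S$. By Lemma 4.1, what remains is

$$
R_S=\mu_S\Big(w-\operatorname{Re}\sum_{\boldsymbol a\in A_S}\hat D^{\rm non}(\boldsymbol a)\psi_{\boldsymbol a}\Big)=w\mu_S-(D_S-\mu_S).
$$

Fact 2.1 now gives the first inequality of the theorem. The second follows from

$$
\sum_{\boldsymbol a\in A}2^{\operatorname{wt}(\boldsymbol a)}\le\sum_{j=1}^k\binom nj(2q)^j\le(nq)^k\sum_{j\ge1}\frac{2^j}{j!}=(e^2-1)(nq)^k<7(nq)^k. \qquad\square
$$

### 4.3 Testing Algorithm and its Analysis

The tester of [10] estimates the low-degree coefficients and accepts if all are small. With known marginals, its analysis there uses $\tilde O(\theta_{\max}^2n^{k^2-k+2}q^{2(k+1)^2}/\epsilon^2)$ samples [10, Theorem 5.16], where

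$$
\theta_{\max}=\max_{0<|S|\le k,\ \boldsymbol y\in\Omega}\ \prod_{i\in S}\frac1{q_ip_i(y_i)}.
$$

Theorem 1.2 lowers this number. Assume $q\ge2$, and write $K=7(nq)^k$.

**Corollary 4.3.** *Given $\mu$ and $0<\epsilon\le1$, one can distinguish $\Delta(D,\mathcal D_{\rm kwi}(\mu))\le\epsilon/(6\theta_{\max}K)$ from $\Delta(D,\mathcal D_{\rm kwi}(\mu))>\epsilon$, with probability at least $2/3$, using $O(\theta_{\max}^2(nq)^{2k}k\log(nq)/\epsilon^2)$ samples from $D$.*

*Proof.* Each of the $|A|\le K$ coefficients is the mean of a random variable of modulus at most $\theta_{\max}$. Estimate it by its empirical mean, and accept if and only if every estimate has modulus at most $2\epsilon/(3K)$.

Hoeffding's inequality [8] states that the average of $m$ independent variables in $[-B,B]$ is more than $t$ from its mean with probability at most $2e^{-mt^2/(2B^2)}$. Apply it to the real and imaginary parts and take a union bound. With the stated number of samples, all estimates are within $\epsilon/(3K)$ of the true values with probability at least $2/3$. Suppose this happens.

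In the first case, Corollary 4.2 gives $|\hat D^{\rm non}(\boldsymbol a)|\le2\theta_{\max}\Delta(D,\mathcal D_{\rm kwi}(\mu))\le\epsilon/(3K)$ for all $\boldsymbol a\in A$, so the test accepts. In the second case, Theorem 1.2 gives a coefficient of modulus greater than $\epsilon/K$, so the test rejects. $\square$
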